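# The Significance of Combinatorial Clusterings of Gene Expression Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GENEPART method of Mumey, Showe and Showe searches for a partition of $n$ samples and a set of $p$ out of $m$ genes with the fewest color changes. Its authors asked how likely such a pair is to arise by chance. We answer this asymptotically for a fixed number of equal-sized classes, when $p\to\infty$, $p=o(n)$ and $n^{-1}\log\binom mp\to\alpha<\infty$. The null model is one Gaussian population, up to increasing transformations of the genes. Its correlation matrix must have eigenvalues bounded below, and largest eigenvalue $o(\sqrt p)$ on every set of $p$ genes.

We determine the optimal score to within $o(n\sqrt p)$, together with the exponent of its p-value. Neither depends on the correlations. For two classes both are given by the Parisi functional with one added term. For the color criterion, which is the whole objective when there are two classes, the Bonferroni correction over gene sets has exactly the right exponent. When $\alpha>0$, any two near-optimal gene sets for this criterion are nearly equal or nearly disjoint. The main tool is a dimension-free converse to the union bound for subset sums of Gaussian vectors.

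## INTRODUCTION

Class discovery methods often choose the genes and the sample classes together [1, 15, 20]. This makes their output hard to assess, since a large enough search finds structure in noise. Calibration by permuting each gene separately [20] destroys the correlations between genes. Simulation from a fitted Gaussian [14] requires an estimate of the covariance spectrum. GENEPART [15] scores a gene by the number of changes of class along its sorted values, which is the runs statistic [19]. Its authors computed the null law of one gene under a fixed partition. They left open the likelihood of the optimized pair and the structure of the suboptimal solutions.

We address both questions under the assumptions listed in the abstract. For two classes, the smallest total number of color changes in noise is

$$\frac{pn}{2}-\Big(\inf_\zeta\Big\{\mathcal P(\zeta)+\frac{\alpha}{\zeta(0)}\Big\}+o(1)\Big)\,n\sqrt p,$$

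where $\mathcal P$ is the zero-temperature Parisi functional. Replacing $\alpha$ by $\alpha+r$ gives the score whose p-value is $e^{-rn+o(n)}$. The formula does not involve the correlation matrix, so no estimate of that matrix is needed.

The closest earlier work treats the two searches separately.

- For independent genes and no selection, the problem is a balanced cut problem in a random regular graph. Its large-degree value was found by Dembo, Montanari and Sen [6]; see also [16].
- Fractional moments and upper deviations for spin glasses are treated in [17, 4]. We use [17] to evaluate our limit for two classes.
- Selection from Gaussian data has been analyzed for particular targets, such as large average submatrices [2, 10] and Euclidean balls in sparse regression coding [18]. The latter work uses a truncated second moment, as we do.
- The spread theorem [9] applies to general targets, but it takes bounds on marginal probabilities as its hypothesis. We show that Gaussian subset sums supply bounds of this kind, up to lower-order errors, for every target.

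After the definitions, we prove the selection theorem. We then replace correlated genes by independent Gaussian matrices and compute the significance of the optimum. The last two technical sections describe the suboptimal solutions and a consequence for algorithms.

## DEFINITIONS

Fix $k\ge2$ and let $k$ divide $n$. A *partition* is a map $\sigma:[n]\to[k]$ whose classes all have size $n/k$. Let $\pi_g$ list the samples in increasing order of gene $g$.

The *color change* of $g$ is the number of consecutive pairs in this list that lie in different classes. Its *B&W change* is the minimum, over classes $c$, of the number of consecutive pairs with exactly one member in $c$. The *color objective* adds the color changes over a set $G$ of $p$ genes. The *full objective* of [15] adds both counts. For $k=2$ the full objective is twice the color objective. Write OPT for the minimum over $(\sigma,G)$.

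**Null model.** Up to a strictly increasing transformation of each gene, the samples are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is a correlation matrix. Let $\lambda$ be the largest eigenvalue of any $p\times p$ principal submatrix of $\Sigma$. For a fixed $\tau>0$ we assume

$$\Sigma\succeq\tau^2I,\qquad \lambda=o(\sqrt p).\tag{N}$$

This includes independent continuous genes and every $\Sigma$ with bounded condition number. Limits are taken with

$$p\to\infty,\qquad p=o(n),\qquad n^{-1}\log\tbinom mp\to\alpha\in[0,\infty).\tag{R}$$

We will use $\log\binom mj=j\log(m/p)+O(p)$ for $0\le j\le p$.

Define $x_c\in\mathbb R^n$ by $x_c(u)=\mathbf 1[\sigma(u)=c]-1/k$, and put

$$V(\sigma)=\sum_c x_cx_c^{\mathsf T}.$$

For the color objective set $T=1$, $W^1=V$ and $\mu=(k-1)/k$. For the full objective set $T=k$, $W^c=V+2x_cx_c^{\mathsf T}$ and $\mu=(k-1)(k+2)/k^2$. These matrices are positive semidefinite, with bounded entries and zero row sums. Counting the consecutive pairs inside each class shows that the score of gene $g$ is

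$$\mu n-\max_{c\le T}\sum_{i<n}W^c(\sigma)_{\pi_g(i),\pi_g(i+1)}+O(1).\tag{1}$$

We study the *gain* $M=(\mu pn-\mathrm{OPT})/\sqrt p$.

Throughout, $\gamma$ is standard Gaussian measure, and $J$, with or without subscripts, is an $n\times n$ matrix of independent standard Gaussians. "With high probability" means with probability tending to 1. *Gaussian concentration* refers to the bound $\gamma(\varphi-\mathbb E\varphi\ge y)\le e^{-y^2/2}$ for 1-Lipschitz $\varphi$.

## GENE SELECTION

Different gene sets overlap, so their scores are dependent. For Gaussian vectors, this dependence has little effect on whether some subset sum reaches a target.

**Theorem 1:** Let $X_1,\dots,X_m$ be independent standard Gaussian vectors in any dimension, and let $S_G=p^{-1/2}\sum_{g\in G}X_g$ for $|G|=p$. Let $A$ be any Borel set with $\gamma(A)=e^{-L}>0$, and put $b=\min\{1,\binom mp e^{-L}\}$. Then

$$b\,e^{-5p-9\sqrt{pL}}\ \le\ \Pr(S_G\in A\text{ for some }G)\ \le\ b.$$

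The proof uses one lemma. For $0<t<1$ write $S=\sqrt t\,U+\sqrt{1-t}\,U'$, with $U,U'$ independent standard Gaussians. Define

$$q_t(u)=\Pr(S\in A\mid U=u),\qquad w_t(u)=\sqrt{-2\log q_t(u)}.$$

**Lemma 1:** Conditionally on $S$, the variable $w_t(U)$ is a 1-Lipschitz function of a standard Gaussian vector.

**Proof:** We may assume $\gamma(A)<1$. If $z$ is the Gaussian barycenter of a set $D$, Jensen's inequality gives

$$e^{|z|^2}\le\mathbb E[e^{\langle z,X\rangle}\mid X\in D]\le e^{|z|^2/2}/\gamma(D).$$

Thus $|z|\le\sqrt{-2\log\gamma(D)}$. The gradient of $-\log\gamma(D+h)$ in $h$ is the barycenter of $D+h$. Hence $\sqrt{-2\log\gamma(D+h)}$ is 1-Lipschitz in $h$, and $w_t$ is $\sqrt{t/(1-t)}$-Lipschitz. Given $S$, the vector $U$ is Gaussian with covariance $(1-t)I$. ∎

**Proof of Theorem 1:** The upper bound is the union bound. For the lower bound, let $S=S_{[p]}$, and for $I\subseteq[p]$ let $q_I=\Pr(S\in A\mid X_i,\ i\in I)$. If $0<|I|=j<p$ and $t=j/p$, then $q_I=q_t(j^{-1/2}\sum_{i\in I}X_i)$. Put $w_I=\sqrt{-2\log q_I}$.

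By Markov's inequality, the event $q_I>4p\,e^{-(1-t)L}$ has probability at most $e^{-tL}/(4p)$. Finner's inequality [8] states that if each of several independent variables enters exactly $d$ of the events $D_I$, then $\Pr(\bigcap D_I)\le\prod\Pr(D_I)^{1/d}$. Here $d=\binom{p-1}{j-1}$. So the event holds for *all* $I$ of size $j$ with probability at most

$$\big(e^{-tL}/(4p)\big)^{1/t}\le e^{-L}/(4p).$$

Now condition on $S\in A$. With probability at least $3/4$, for each $j$ there is a set $I$ of size $j$ with $w_I^2/2\ge(1-t)L-\log4p$.

The mean of $w_I$ given $S$ depends only on $S$ and $|I|$. By Lemma 1, every $w_I$ is within $3\sqrt p$ of this mean, except with probability $2^{p+1}e^{-9p/2}<1/4$. Thus the bound for one set extends to all sets of the same size. Using $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$, we find that with conditional probability at least $1/2$,

$$q_I\le e^{-(1-|I|/p)L+\Delta}\quad\text{for all }I\subseteq[p],\qquad \Delta=\log4p+6\sqrt{2pL}.\tag{2}$$

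The cases $I=\emptyset$ and $I=[p]$ are trivial.

Call a $p$-tuple *good* if its normalized sum lies in $A$ and (2) holds. A tuple is good with probability $a\ge e^{-L}/2$. Form $p$ disjoint groups of $N=\lfloor m/p\rfloor$ vectors, and let $Y$ count the good tuples with one vector from each group. Then $\mathbb EY=N^pa$. Classifying pairs of tuples by the set $I$ on which they agree gives

$$\mathbb EY^2\le\sum_I N^{2p-|I|}\,a\,e^{-(1-|I|/p)L+\Delta}=N^{2p}a\,e^{\Delta-L}(1+e^{L/p}/N)^p.$$

Therefore

$$\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge2^{-p-1}e^{-\Delta}\min\{1,N^pe^{-L}\}.$$

Since $\binom mp\le(2eN)^p$, the stated bound follows. ∎

## GAUSSIAN APPROXIMATION

Under (N), correlation affects roughly where a sample falls in the order of a gene, but has little effect on the order among nearby samples. We use this to replace the genes by independent Gaussian matrices. The statement is general enough to cover repeated data sets and pairs of solutions.

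Let $\Omega$ be a set of $e^{O(n)}$ configurations. Each $\omega\in\Omega$ specifies:

- a coloring of the samples with $O(1)$ colors;
- at most $2p$ *active* genes;
- for each active gene, a symmetric matrix $W_g(\omega)$ with bounded entries and zero row sums, whose $(u,v)$ entry depends only on the colors of $u$ and $v$.

Set $W_g(\omega)=0$ for the other genes, and define

$$H(\omega)=\frac1{\sqrt p}\sum_g\sum_{i<n}W_g(\omega)_{\pi_g(i),\pi_g(i+1)},\qquad H^*(\omega)=\frac1{\sqrt{pn}}\sum_g\langle J_g,W_g(\omega)\rangle.$$

**Lemma 2:** Assume (N), $p\to\infty$ and $p=o(n)$. For any total number of genes,

$$\mathbb E\,\big|\max H-\mathbb E\max H^*\big|=o(n).$$

**Proof:** Put $\ell=\lceil\min(p^{3/4},n^{1/2})\rceil$ and $B=n/\ell$. Then

$$\ell=o(p),\qquad \log n=o(B),\qquad \lambda n+p\ell+pB=o(n\sqrt p).\tag{3}$$

*Step 1: decoupling.* We may take $\tau^2\le1/2$. Write the Gaussian expression matrix as $X=Z+\tau N$, where $N$ has independent standard entries and the columns of $Z$ have covariance $\Sigma-\tau^2I$. On any $2p$ genes, the correlation matrix of $Z$ is at most $4\lambda I$. Under this condition, the Gaussian Hölder inequality [5] gives

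$$\mathbb E\prod_g\varphi_g(Z_g)\le\prod_g\big(\mathbb E\,\varphi_g(Z_g)^{4\lambda}\big)^{1/(4\lambda)}$$

for nonnegative functions of those rows. By Jensen's inequality, each $\varphi_g$ may also use its own independent randomness.

Suppose that $T_g(i)\ge0$ are variables of this form, where $i$ takes $e^{O(n)}$ values and each $i$ involves at most $2p$ genes. Suppose also that $\mathbb Ee^{cT_g(i)}\le e^y$ for a fixed $c>0$. Apply the inequality to $\exp(cT_g(i)/(4\lambda))$ and sum over $i$. This gives

$$\mathbb E\max_i\sum_gT_g(i)=O(\lambda n+py).\tag{4}$$

*Step 2: independent local orders.* Divide the real line into $O(B)$ bins according to $\lfloor B\arctan x\rfloor$. Consider a single entry $(Z,X)$. Let $X'$ be a fresh standard Gaussian conditioned to lie in the bin of $X$.

The pair $(X,X')$ is exchangeable. Given this pair, $Z$ is Gaussian with mean $(1-\tau^2)X$ and variance $\tau^2(1-\tau^2)$. So the total variation distance between the laws of $(Z,X)$ and $(Z,X')$ is

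$$O\big(\mathbb E\min(1,|X-X'|)\big)=O\big(\mathbb E(1+X^2)/B\big)=O(1/B).$$

Couple $X$ and $X'$ maximally given $Z$ and the bin, independently for each entry. The number of altered entries in one gene is binomial with mean $O(\ell)$. Each alteration changes $O(1)$ consecutive pairs. By (3) and (4), replacing $X$ by $X'$ changes $\max H$ by $o(n)$ in mean absolute value.

Given the bins of all entries, the orders of $X'$ within bins are independent and uniform. Cut each bin into consecutive *blocks* of $\ell$ samples, with one shorter block if necessary. Each gene has $O(B)$ blocks. Remove the pairs that join different blocks and close each block into a cycle. This changes $H$ uniformly by $O(B\sqrt p)=o(n)$. Given the membership $\mathcal B$ of all blocks, their internal orders are independent and uniform.

*Step 3: moments of a block.* Let block $b$ of gene $g$ have size $\ell_b$. Two configurations $\omega,\omega'$ give each sample a pair of colors. Let $D_{gb}(\omega,\omega')$ be the $\ell_1$ distance between the frequencies of these pairs in the block and in the whole sample.

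For one gene, the colors appear in uniformly random order, independently of the block sizes. Such an order is an independent color sequence conditioned on its total counts, an event of probability $n^{-O(1)}$. For independent colors, Hoeffding's inequality gives $\mathbb Ee^{c\ell_bD_{gb}^2}=O(1)$ for a small fixed $c$. It follows that $\mathbb E\exp(c\sum_b\ell_bD_{gb}^2)\le e^{O(B)}$. By (3) and (4), the variable

$$R=\max_{\omega,\omega'}\sum_{g\text{ active in }\omega}\ \sum_b\ell_bD_{gb}(\omega,\omega')^2$$

satisfies $\mathbb ER=o(n\sqrt p)$.

Condition on $\mathcal B$. Let $Y_{gb}(\omega)$ be the sum of $W_g(\omega)$ around the cycle of block $b$. For active genes,

$$\mathbb EY_{gb}(\omega)=O\big(\ell_bD_{gb}(\omega,\omega)^2+1\big),\tag{5}$$

$$\operatorname{Cov}\big(Y_{gb}(\omega),Y_{gb}(\omega')\big)=\frac{\ell_b}{n^2}\langle W_g(\omega),W_g(\omega')\rangle+O\big(\ell_bD_{gb}(\omega,\omega')+1\big).\tag{6}$$

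For (5), the block average of $W_g$ is a quadratic form in the color frequencies of the block. Its value and gradient vanish at the overall frequencies, because the row sums are zero.

For (6), center the rows and columns of both matrices within the block. This changes the cycle sums by constants and the entries by $O(D_{gb})$. The centered sums have mean $O(1)$. In their product, identical edges give the stated main term. Edges sharing one endpoint contribute $O(1/\ell_b)$ each, since summing over a free endpoint leaves only the excluded indices. Disjoint edges contribute $O(1/\ell_b^2)$ each, by applying this cancellation twice. Blocks of size at most three are covered by the error terms.

By (5), subtracting the conditional means changes $H$ uniformly by $O((R+pB)/\sqrt p)$, which has mean $o(n)$. From now on the $Y_{gb}$ are centered. Bounded differences show that they are sub-Gaussian with variance parameter $O(\ell_b)$.

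*Step 4: replacement.* We use Lindeberg's method, as in [3]. Put $Y^*_{gb}(\omega)=\sqrt{\ell_b}\,\langle J_{gb},W_g(\omega)\rangle/n$. The sum of these variables, divided by $\sqrt p$, has the law of $H^*$.

Fix $\beta$ and let $\epsilon=\beta/\sqrt p$, so that $\epsilon^2\ell\to0$. At time $t\in[0,1]$, let each block independently use $\tilde Y_{gb}=Y_{gb}$ with probability $t$, and $\tilde Y_{gb}=Y^*_{gb}$ otherwise. Define

$$F(t)=\mathbb E\log\sum_\omega\exp\Big(\epsilon\sum_{g,b}\tilde Y_{gb}(\omega)\Big).$$

Let $[\,\cdot\,]$ denote the average over independent configurations drawn with these exponential weights. Let $[\,\cdot\,]_{gb}$ denote the same average with block $(g,b)$ omitted. Then

$$F'(t)=\sum_{g,b}\mathbb E\big(\log[e^{\epsilon Y_{gb}}]_{gb}-\log[e^{\epsilon Y^*_{gb}}]_{gb}\big).$$

Expand each logarithm to second order in $\epsilon$. The first-order terms have mean zero, and (6) controls the second-order terms. The third derivative of $\log[e^{sY}]_{gb}$ has absolute value at most $8[|Y|^3e^{sY}]_{gb}[e^{-sY}]_{gb}$. By the sub-Gaussian bounds, each summand is therefore $O(\mathbb E[h_{gb}(\omega,\omega')+h_{gb}(\omega,\omega)]_{gb})$, where

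$$h_{gb}(\omega,\omega')=\mathbf 1[g\text{ active in }\omega]\,\Big(\epsilon^2\big(\ell_bD_{gb}(\omega,\omega')+1\big)+\epsilon^3\ell_b^{3/2}\Big).$$

Restoring the block multiplies the probability of a fixed pair $(\omega,\omega')$ by the reciprocal of

$$[e^{\epsilon\tilde Y_{gb}}]_{gb}^2\;e^{-\epsilon\tilde Y_{gb}(\omega)-\epsilon\tilde Y_{gb}(\omega')}.$$

This quantity has mean $O(1)$ over the randomness of the block. By Jensen's inequality, its reciprocal has mean bounded below. So we may replace $[\,\cdot\,]_{gb}$ by $[\,\cdot\,]$ at a constant cost, and then sum inside the average. Cauchy–Schwarz gives

$$|F'(t)|=O\big(\epsilon^2(\sqrt{pnR}+pB)+\epsilon^3pn\sqrt\ell\big).$$

The mean of this bound over $\mathcal B$ is $o(n)$. Also, $F(0)/\beta$ and $F(1)/\beta$ are within $O(n/\beta)$ of the two conditional expected maxima. Let $n\to\infty$ and then $\beta\to\infty$.

It remains to bound the conditional variance. Generate the orders within blocks by independent keys. Redrawing one key lowers the maximum by $O(p^{-1/2})$, and can lower it only if the gene is active in the maximizer. There are at most $2pn$ such keys. The one-sided Efron–Stein inequality gives variance $O(n)$. ∎

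## STATISTICAL SIGNIFICANCE

We first define the limit. For a probability vector $\theta\in\mathbb R^T$ and $\alpha,r\ge0$, put

$$a_n(\theta,\alpha,r)=\mathbb E\max\ \frac1{\sqrt n}\sum_{c\le T}\sqrt{\theta_c}\,\langle J_{j,c,i_c},W^c(\sigma)\rangle.\tag{7}$$

The maximum is over partitions $\sigma$ and positive integers $j\le e^{rn}$ and $i_c\le e^{\theta_c\alpha n}$. All the matrices $J_{j,c,i}$ are independent.

**Lemma 3:** The ratio $a_n/n$ converges, uniformly in $\theta$, to a continuous function $a(\theta,\alpha,r)$. This function is concave, strictly increasing and unbounded in $r$. Changing the index ranges by factors $e^{o(n)}$ does not affect it.

**Proof:** Let $O_{xy}$ be the fraction of samples with $\sigma=x$ and $\sigma'=y$. Then

$$\langle W^c(\sigma),W^c(\sigma')\rangle=n^2\xi_c(O),\qquad \xi_c(O)=\sum_{x,y}v_xv_y(O_{xy}-k^{-2})^2,$$

where $v_x\in\{1,3\}$ is the coefficient of class $x$ in $W^c$. The function $\xi_c$ is convex and nonnegative.

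Following Guerra and Toninelli [12], compare the sum of two independent systems, of sizes $n$ and $n'$, with one system of size $n+n'$. In the latter, use concatenated partitions and pairs of indices. The variances agree. By convexity and nonnegativity, the covariances in the large system are no greater. Slepian's inequality shows that its expected maximum is no smaller.

Hence $a_n$ is superadditive. It is $O(n)$, so $a_n/n$ converges. Taking $n=n'$ with two values of $r$ gives midpoint concavity.

By Gaussian concentration, enlarging the ranges by factors at most $e^y$ adds $O(\sqrt{n(1+y)})$ to (7). With the ranges fixed, (7) is $O(n)$-Lipschitz in the coefficients $\sqrt{\theta_c}$. These two bounds give continuity, uniformity and the last assertion. Fixing $\sigma$ and the $i_c$ shows that $a$ is unbounded in $r$. A nondecreasing, concave, unbounded function is strictly increasing. ∎

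Set $\psi(\alpha,r)=\max_\theta a(\theta,\alpha,r)$. It is continuous, and strictly increasing and unbounded in $r$. For the color objective, (7) is the expected maximum of $e^{(\alpha+r)n+O(1)}$ independent copies of

$$f(J)=n^{-1/2}\max_\sigma\langle J,V(\sigma)\rangle.$$

In that case $\psi(\alpha,r)=e_k(\alpha+r)$ for a continuous, concave, strictly increasing function $e_k$.

**Theorem 2:** Assume (N) and (R). For either objective, $M/n\to\psi(\alpha,0)$ in probability. For every $r>0$,

$$\Pr\big(\mathrm{OPT}\le\mu pn-\psi(\alpha,r)\,n\sqrt p\big)=e^{-rn+o(n)}.$$

**Proof:** We claim that for each $r\ge0$, the largest gain among $\lfloor e^{rn}\rfloor$ independent data sets is $(\psi(\alpha,r)+o(1))n$ in probability.

The combined genes satisfy (N). A configuration consists of a data set, a partition, a set of $p$ genes, and a type $c\le T$ for each chosen gene. By (1) and Lemma 2, it suffices to find the expected maximum in the Gaussian model. Let $G_c$ be the set of chosen genes of type $c$, and put $\theta_c=|G_c|/p$. There are at most $(p+1)^T$ vectors $\theta$, so Gaussian concentration lets us treat each separately.

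For the upper bound, give each pair $(c,G_c)$ in each data set an independent matrix in place of its normalized sum. Variances are unchanged. Covariances do not increase, since positive semidefinite matrices have nonnegative inner products. Slepian's inequality and Lemma 3 give the bound $a(\theta,\alpha,r)n+o(n)$.

For the lower bound, let $\theta$ approach a maximizer and fix $x<\psi(\alpha,r)$. Allot disjoint pools of $|G_c|\lfloor m/p\rfloor$ genes to the types. The pool of type $c$ has $e^{\theta_c\alpha n+o(n)}$ subsets of the required size.

Suppose first that all these subsets carry independent matrices. By Lemma 3 and concentration, the best data set reaches $xn$ with high probability. So a single data set does so with probability at least $e^{-rn}/2$.

Now restore the true subset sums, one type at a time. Given the matrices of the other types, the event says that some matrix of type $c$ lies in a fixed set $A$. Ignore the conditioning values for which it has probability below $e^{-(r+1)n}$. For the remaining values, $-\log\gamma(A)=O(n)$, so Theorem 1 loses only a factor $e^{o(n)}$.

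After $T$ steps, a single data set reaches $xn$ with probability at least $e^{-rn-o(n)}$. The best data set does so with probability at least $e^{-o(n)}$. By Gaussian concentration, its expected value is at least $xn-o(n)$. This proves the claim, and $r=0$ gives the first assertion.

Finally, let $P=\Pr(M\ge\psi(\alpha,r)n)$ and $0\le r'<r<r''$. The claim at $r''$ gives $P\ge e^{-r''n}/2$ for large $n$. The claim at $r'$ gives $\lfloor e^{r'n}\rfloor P\to0$. Let $r'$ and $r''$ tend to $r$. ∎

For the color objective, take $x>e_k(\alpha)$. The case $m=p$ shows that one fixed gene set has gain at least $xn$ with probability $\exp(-e_k^{-1}(x)n+o(n))$. By Theorem 2, the search over gene sets multiplies this probability by $e^{\alpha n+o(n)}$. Thus the Bonferroni factor $\binom mp$ has exactly the right exponent.

The last paragraph of the proof also applies to independent copies of $f$, and gives

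$$\gamma\big(f\ge e_k(r)n\big)=e^{-rn+o(n)}\qquad(r>0).\tag{8}$$

We now evaluate $e_2$. For a positive nondecreasing step function $\zeta$ on $[0,1]$, let $\Psi$ solve

$$\partial_t\Psi+\tfrac14\big(\partial_x^2\Psi+\zeta(t)(\partial_x\Psi)^2\big)=0,\qquad\Psi(1,x)=|x|.$$

Put $\mathcal P(\zeta)=\Psi(0,0)-\frac14\int_0^1t\,\zeta(t)\,dt$.

**Theorem 3:** For every $\alpha\ge0$,

$$e_2(\alpha)=\inf_\zeta\Big\{\mathcal P(\zeta)+\frac{\alpha}{\zeta(0)}\Big\}<\sqrt{\frac{\alpha+\log2}{2}}.$$

**Proof:** By (8), Laplace's method and Gaussian concentration, for $s>0$,

$$\Lambda(s):=\lim n^{-1}\log\mathbb Ee^{sf}=\sup_{r\ge0}\{s\,e_2(r)-r\}.$$

Since $e_2$ is continuous, concave and increasing, duality gives $e_2(\alpha)=\inf_{s>0}(\alpha+\Lambda(s))/s$.

Write partitions as sign vectors, so that $V=\sigma\sigma^{\mathsf T}/2$. Let $\bar f$ be the maximum over all sign vectors, balanced or not. By sign symmetry, the maximizer is uniform and independent of $\bar f$. It is balanced with probability at least $1/(n+1)$. Hence replacing $f$ by $\bar f$ does not change $\Lambda$.

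Let $Z_\beta=\sum_\sigma\exp(\beta\langle J,\sigma\sigma^{\mathsf T}\rangle/(2\sqrt n))$, summed over all sign vectors. In our normalization, Talagrand's fractional moment formula [17] states that for $0<s<\beta$,

$$\lim\frac1{sn}\log\mathbb EZ_\beta^{s/\beta}=\inf_{s\le\zeta\le\beta}\mathcal P_\beta(\zeta).$$

Here $\mathcal P_\beta$ is defined like $\mathcal P$, with terminal value $\beta^{-1}\log(2\cosh\beta x)$. We have $|\mathcal P_\beta-\mathcal P|\le\beta^{-1}\log2$ and $|\beta^{-1}\log Z_\beta-\bar f|\le\beta^{-1}n\log2$. Letting $\beta\to\infty$ gives $\Lambda(s)/s=\inf_{\zeta\ge s}\mathcal P(\zeta)$, and the formula follows.

For constant $\zeta=s$, direct calculation gives

$$\mathcal P(\zeta)=\frac s8+\frac1s\log\big(2\Phi(s/\sqrt2)\big),$$

where $\Phi<1$ is the normal distribution function. Take $s=\sqrt{8(\alpha+\log2)}$ to obtain the strict inequality. ∎

The right side of Theorem 3 is the Gaussian union bound over all pairs $(\sigma,G)$. So for two classes, a Bonferroni correction over partitions is too conservative at every finite $\alpha$.

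## SUBOPTIMAL SOLUTIONS

This section and the next concern the color objective. Write $e=e_k$. Call a gene set *$\varepsilon$-optimal* if, for some partition, its score is at most $\mathrm{OPT}+\varepsilon n\sqrt p$.

The main step shows that a fraction $t$ of a high-scoring gene set carries strictly less than a fraction $t$ of the evidence that the set is unusual. Let $A$ be a set of matrices, and let $(U,S)$ be as in Lemma 1. Write $K(t)$ for the relative entropy, with respect to $\gamma$, of $U$ conditioned on $S\in A$. Put $K(1)=-\log\gamma(A)$.

**Lemma 4:** Fix $c,C>0$ and $0<\eta<1/2$. There is $\kappa>0$ such that the following holds for large $n$. Suppose $A\subseteq\{f\ge(e(0)+c)n\}$ is invariant under relabeling the samples, and $K(1)\le Cn$. Then

$$K(t)\le tK(1)-\kappa n\qquad(\eta\le t\le1-\eta).$$

**Proof:** We use Föllmer's representation [13], in the manner of [7]. Let $B_t$ be a matrix Brownian motion whose endpoint $S=B_1$ is reweighted by a bounded density. Then $dB_t=u_t\,dt+d\tilde B_t$, where $\tilde B$ is a Brownian motion and $u_t$ is a martingale that is a function of $B_t$. Moreover,

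$$K(t)=\tfrac12\int_0^th(s)\,ds,\qquad h(t)=\mathbb E|u_t|^2.$$

The function $h$ is nondecreasing, so $K(t)\le tK(1)$ for every such reweighting.

Take the reweighting that conditions on $S\in A$. Choose $\sigma$ uniformly among the maximizers in $f(S)$. By invariance, $\sigma$ is a uniform partition. Fix $0<\rho\le\eta$. Applying the last inequality conditionally on $\sigma$ bounds the mutual information:

$$I(\sigma;B_\rho)\le\rho\,(K(1)+n\log k)=O(\rho n).$$

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $B_\rho$. Then $I(\sigma;\sigma')=O(\rho n)$. For independent uniform partitions, Hoeffding's inequality gives $\mathbb E\exp(c_0\langle V(\sigma),V(\sigma')\rangle/n)=O(1)$ for some $c_0>0$. The variational inequality for relative entropy now yields

$$\mathbb E\,\big|\mathbb E[V(\sigma)\mid B_\rho]\big|^2=\mathbb E\langle V(\sigma),V(\sigma')\rangle=O(\rho n^2+n).$$

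Since $h(\rho)\le4K(1)=O(n)$, Cauchy–Schwarz gives

$$n^{-1/2}\,\mathbb E\langle u_\rho,V(\sigma)\rangle=O(\sqrt\rho\,n+\sqrt n).$$

We also have $|V(\sigma)|\le n$ and $\mathbb E|u_s-u_\rho|^2=|h(s)-h(\rho)|$. Therefore

$$\begin{aligned}
cn-o(n)&\le\mathbb Ef(S)-\mathbb Ef(\tilde B_1)\le n^{-1/2}\int_0^1\mathbb E\langle u_s,V(\sigma)\rangle\,ds\\
&\le O(\sqrt\rho\,n+\sqrt n)+\Big(n\int_\rho^1(h(s)-h(\rho))\,ds\Big)^{1/2}.
\end{aligned}$$

For a small fixed $\rho$, the last integral is thus at least $c^2n/4$. By monotonicity of $h$,

$$tK(1)-K(t)=\tfrac12\int_0^t\!\int_t^1(h(s')-h(s))\,ds'\,ds\ \ge\ \frac{\rho\eta c^2n}{8}.\qquad∎$$

**Theorem 4:** Assume (N) and (R) with $\alpha>0$, and fix $0<\eta<1/2$. For the color objective:

1. There is $\varepsilon>0$ such that, with high probability, any two $\varepsilon$-optimal gene sets share fewer than $\eta p$ or more than $(1-\eta)p$ genes.
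2. For every $\varepsilon>0$ there is $c>0$ such that, with high probability, there are at least $e^{cn}$ $\varepsilon$-optimal sets, any two of which share fewer than $\eta p$ genes.
3. Choose an optimal gene set. Then delete each gene of the array independently with a fixed probability in $(0,1)$, and optimize again. The old and new sets share $o(p)$ genes in probability.

**Proof:** (1) We work first in the Gaussian model, where $G$ has gain $f(S_G)$. Take a small $\delta\in(0,\alpha/2)$ and let $A=\{f\ge e(\alpha-\delta)n\}$. By (8), $L=-\log\gamma(A)=(\alpha-\delta)n+o(n)$. For $t=j/p\in[\eta,1-\eta]$, define

$$\mathcal U=\big\{u:\ q_t(u)>e^{-((1-t)\alpha+2\delta)n}\big\}.$$

We claim that $\gamma(\mathcal U)\le e^{-(t\alpha+\delta)n}$ for small $\delta$ and large $n$, uniformly in $t$.

Suppose not. Then $\Pr(S\in A,\ U\in\mathcal U)\ge e^{-(\alpha+3\delta)n}$. On $\mathcal U$ we have $w_t<w_0:=\sqrt{2((1-t)\alpha+2\delta)n}$. Set

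$$A'=\big\{S\in A:\ \mathbb E[w_t(U)\mid S]\le w_0+\sqrt{10\delta n}\big\}.$$

By Lemma 1, $\Pr(S\in A\setminus A',\ U\in\mathcal U)\le e^{-L-5\delta n}$. Hence $\gamma(A')\ge\frac12e^{-(\alpha+3\delta)n}$.

The set $A'$ is invariant under relabeling, and $f\ge e(\alpha/2)n$ on it. Let $K$ be its entropy function, so that $K(1)\le(\alpha+3\delta)n+\log2$. Since $e^Lq_t$ is a probability density with respect to $\gamma$,

$$K(t)\ge\mathbb E\big[\log(e^Lq_t(U))\mid S\in A'\big]=L-\tfrac12\mathbb E[w_t(U)^2\mid S\in A']\ge t\alpha n-O(\sqrt\delta\,n).$$

Here we used $\operatorname{Var}(w_t(U)\mid S)\le1$. For small $\delta$ this contradicts Lemma 4, whose constant $\kappa$ does not depend on $\delta$. The claim follows.

There are $e^{t\alpha n+o(n)}$ sets of $j$ genes. By the claim, the expected number with normalized sum in $\mathcal U$ is at most $e^{-\delta n+o(n)}$.

Next consider pairs $G,G'$ with $j$ common genes, such that $S_G,S_{G'}\in A$ and the normalized sum of the common genes lies outside $\mathcal U$. Their expected number is at most

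$$\binom mp2^p\binom m{p-j}\,e^{-L}\,e^{-((1-t)\alpha+2\delta)n}=e^{-\delta n+o(n)}.$$

Sum both bounds over $j$. With high probability, every pair with overlap in $[\eta p,(1-\eta)p]$ has total gain at most $(e(\alpha)+e(\alpha-\delta)+o(1))n$. Gaussian concentration gives the same bound for the expected maximum.

Apply Lemma 2 to the configurations $(G,G',\sigma,\sigma')$ with such an overlap, taking

$$W_g=\mathbf 1[g\in G]\,V(\sigma)+\mathbf 1[g\in G']\,V(\sigma').$$

This transfers the bound to the expression data. By Theorem 2, any $\varepsilon<(e(\alpha)-e(\alpha-\delta))/2$ proves (1).

(2) Take a maximal family of $\varepsilon$-optimal sets with pairwise overlaps below $\eta p$. Choose $\delta\in(0,\alpha)$ with $e(\alpha-\delta)>e(\alpha)-\varepsilon$. Draw a uniformly random pool of $\lceil me^{-\delta n/p}\rceil$ genes.

The pool satisfies (R) with exponent $\alpha-\delta$. By Theorem 2, it contains an $\varepsilon$-optimal set of the whole array with high probability. By maximality, it then contains at least $\eta p$ genes of some member of the family. For a given member, this has probability at most $e^{-\eta\delta n+o(n)}$. So with high probability the family has at least $e^{\eta\delta n/2}$ members.

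(3) The deletion does not change $\alpha$. For every fixed $\varepsilon>0$, the new set is therefore $\varepsilon$-optimal in the original array with high probability. A positive fraction of the old set has been deleted. Now apply (1) with arbitrarily small $\eta$. ∎

Part 3 is caused by the search over partitions. For a fixed partition, the surviving members of the best $p$ genes would remain among the best $p$.

## COMPUTATIONAL COMPLEXITY

Part 1 of Theorem 4 is an overlap gap, and the standard interpolation argument [11] turns it into a barrier for stable algorithms. Divide the genes into a fixed number of batches. Call an algorithm *stable* if the following holds for each batch. When that batch is replaced by fresh genes and the random seed is kept, then with high probability at least half of the previously chosen genes are still present and are chosen again.

**Corollary:** Suppose the genes are independent and (R) holds with $\alpha>0$. There is $\varepsilon>0$ such that no stable algorithm finds an $\varepsilon$-optimal gene set for the color objective with high probability.

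**Proof:** Replace the batches one after another. Every intermediate input is a null data set drawn from one pool of $2m$ genes. This pool has the same exponent $\alpha$, so its optimum differs from that of each input by $o(n\sqrt p)$.

Apply Theorem 4 to the pool with $\eta=1/4$, and take half of the resulting $\varepsilon$. If the algorithm succeeds and is stable, consecutive outputs share at least $p/2$ genes, and hence more than $3p/4$.

Suppose an output shares more than $3p/4$ genes with the first. The next output then shares more than $p/2$ with the first, and hence again more than $3p/4$. By induction this holds for the last output. But the first and last inputs have no gene in common. ∎

## DISCUSSION AND FUTURE WORK

Under (N) and (R), the significance of a GENEPART solution with equal classes depends on the array only through $\alpha$, to exponential order. For the color criterion with $\alpha>0$, noise also produces exponentially many nearly disjoint gene sets of nearly optimal quality. Finding several good pairs with different genes is therefore not, by itself, evidence of several biological processes.

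The results are asymptotic and do not give finite-sample p-values. They do not cover the original lymphoma study, which reported 200 genes for 30 samples. They also exclude fixed $p$, unequal classes, and gene modules large enough to violate (N). For $k\ge3$ the limit is defined by (7), and we have no explicit formula for it. For the full objective with $k\ge3$, we have proved neither the exactness of the Bonferroni factor nor the overlap gap. The corollary concerns stable algorithms only, and the best gain attainable in polynomial time remains open.
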